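# Bounding Unwanted Inferences with a Single Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chakraborty, Bitouzé, Srivastava and Dolecek bounded the utility and privacy that a message can offer simultaneously, and characterized when their bound is tight. We prove both parts of their theorem from the definitions, by applying ln t ≤ t − 1 to one ratio of probabilities. The proof covers discrete inferences of finite, positive entropy and arbitrary messages. The shortest earlier proofs we know quote the non-negativity of conditional mutual information, which is the same theorem for another message. Ours obtains the whole bound in the steps normally spent on that fact alone. The simplification is thus in the complete argument: if textbook identities and inequalities are taken for granted, an earlier derivation remains shorter on the page.**

## I. Introduction

Data released for one purpose can often be used for another. A household may share its meter readings so that a supplier can forecast demand, and thereby reveal when nobody is home. In the model of Chakraborty et al. [1], a provider holds data $D$ and releases a message $M$. The recipient should learn a *whitelisted* inference $X$ (the demand) but not a *blacklisted* inference $Y$ (the occupancy). The main theorem of [1] says that the uncertainty left about $X$ and the information leaked about $Y$ add up to at least $I(X;Y)$, and it identifies the messages that attain this value.

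The inequality has appeared in several forms. In [1] it is derived by expanding into joint entropies and regrouping. After cancelling $H(Y)$, it becomes the triangle inequality for conditional entropy that underlies Shannon's metric [2]. The classical one-line derivation of that inequality, given for instance in [3, proof of Prop. 15], is the simplest earlier proof we know. Work on privacy mechanisms obtains the bound by expanding a mutual information in two orders: see [4, eq. (13)], which builds on [5], and more recently [6, Lemma 2]. These derivations combine the chain rule with the non-negativity of conditional mutual information. We invoke neither result.

Our tool, the inequality $\ln t\le t-1$ applied to a ratio of probabilities, is classical [7, Ch. 2]. Our ratio reflects the familiar two-part description of $Y$: first describe $X$ given $M$, then $Y$ given $X$. What we contribute is the observation that one evaluation of its mean yields both the bound and the equality case. We have not found this arrangement in print, although an argument this elementary may be folklore.

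The paper is organized as follows. In Section II, we recall the model and give the complete proof. In Section III, we compare it with the earlier proofs. In Section IV, we use the ratio to recover a known obstacle to reaching the bound under perfect privacy. Section V concludes.

## II. Preliminaries

Let $D$ be a discrete random variable (RV), and let $X=f(D)$ and $Y=g(D)$. The message $M$ is drawn from a conditional distribution $p(M|D)$ on an arbitrary alphabet. We write $p(x,y|m)$ for the probability that $(X,Y)=(x,y)$ given $M=m$, and similarly for other conditional probabilities. Statements about $m$ are meant for almost every $m$. For a discrete message, this means every $m$ of positive probability.

We use natural logarithms and the definitions

$$
\begin{gathered}
H(Y)=\mathbb E[-\ln p(Y)],\qquad H(Y|W)=\mathbb E[-\ln p(Y|W)],\\
I(W;Y)=H(Y)-H(Y|W),\qquad I(M;Y|X)=H(Y|X)-H(Y|M,X).
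\end{gathered}
$$

The utility and privacy parameters of [1] are

$$\delta_U(M)\triangleq\frac{H(X|M)}{H(X)},\qquad \delta_P(M)\triangleq\frac{I(M;Y)}{H(Y)}. \tag{1}$$

These ratios presuppose that $H(X)$ and $H(Y)$ are finite and positive, which we assume whenever they appear.

**Theorem 1** ([1, Theorem 1])**.** *Let $D$ be discrete, and let $X=f(D)$ and $Y=g(D)$ have finite, positive entropy. Every conditional distribution $p(M|D)$ satisfies*

$$\delta_U(M)H(X)+\delta_P(M)H(Y)\ \ge\ I(X;Y), \tag{2}$$

*with equality exactly when $H(X|M,Y)=I(M;Y|X)=0$.*

*Proof:* The left side of (2) minus the right side is $\Delta\triangleq H(X|M)+H(Y|X)-H(Y|M)$. Since $\ln t\le t-1$,

$$\Delta=\mathbb E[-\ln R]\ \ge\ 1-\mathbb E[R],\qquad\text{where } R\triangleq\frac{p(X|M)\,p(Y|X)}{p(Y|M)}. \tag{3}$$

Summing over the pairs with $p(x,y|m)>0$ gives

$$\mathbb E[R\mid M=m]=\sum_{x,y}p(x|m)\,p(y|x)\cdot p(x|m,y)\ \le\ 1, \tag{4}$$

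because the positive weights $p(x|m)p(y|x)$ total at most $1$, and $p(x|m,y)\le1$. Hence $\Delta\ge0$.

If $\Delta=0$, then (4) is tight, so $p(X|M,Y)=1$ almost surely, that is, $H(X|M,Y)=0$. And whenever $H(X|M,Y)=0$, the denominator of $R$ equals $p(X,Y|M)$, so that $R=p(Y|X)/p(Y|M,X)$ and $\Delta=I(M;Y|X)$. These two facts give both directions of the equality claim. □

The conditional entropies above are plainly finite when $X$ and $Y$ have finite alphabets. For countably infinite alphabets, finiteness follows from the same calculation with the middle variable held constant. Indeed, for any RV $W$,

$$0\le-\ln p(Y|W)\le-\ln p(Y)+\frac{p(Y)}{p(Y|W)}-1 .$$

Given $W$, the fraction has mean at most $\sum_y p(y)=1$. Thus $H(Y|W)\le H(Y)<\infty$, and likewise for $X$. No assumption on $H(M)$ is needed.

## III. Comparing with the Earlier Proofs

The proof of Theorem 1 is now complete. This section explains what it saves. We write $\Delta(M)$ when the message needs to be named.

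### A. What the Shortest Earlier Proof Quotes

In our notation, the derivation in [3] reads

$$H(Y|M)\le H(X,Y|M)=H(X|M)+H(Y|M,X)\le H(X|M)+H(Y|X). \tag{5}$$

The two inequalities have gaps $H(X|M,Y)$ and $I(M;Y|X)$. This gives the identity

$$\Delta=H(X|M,Y)+I(M;Y|X), \tag{6}$$

which is also the one reached in [1] and [4]. The last step of (5), however, is itself an instance of the theorem.

**Lemma 1.** *In the setting of Theorem 1, the inequality $I(M;Y|X)\ge0$ is the bound (2) for the message $M'=(M,X)$.*

*Proof:* Since $X=f(D)$, the pair $M'$ is a valid message. It has $H(X|M')=0$, so $\Delta(M')=H(Y|X)-H(Y|M,X)=I(M;Y|X)$. □

Thus (5) reduces the theorem for one message to the theorem for another, and quotes the latter. Written out from the definitions, it needs three ingredients:

1. the chain rule for $H(X,Y|M)$, in both orders;
2. the inequality $H(X|M,Y)\ge0$, which comes from $p(x|m,y)\le1$;
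3. the inequality $I(M;Y|X)\ge0$.

The standard proof of the third applies $\ln t\le t-1$, or Jensen's inequality, to $R_0=p(Y|X)/p(Y|M,X)$, and checks that

$$\mathbb E[R_0\mid M=m]=\sum_{x,y}p(x|m)\,p(y|x)\le1, \tag{7}$$

with the same range of summation as in (4).

The sums (4) and (7) differ only by the factor $p(x|m,y)$. Carrying that factor proves the entire bound in the steps previously spent on the third ingredient. The auxiliary entropy $H(X,Y|M)$, its two expansions and the identity (6) all drop out. The equality claim then follows without any appeal to the equality case of Jensen's inequality or of $\ln t\le t-1$.

The two routes are closely related. We still use the product rule for probabilities, from which the chain rule derives. Moreover $R=R_0\,p(X|M,Y)$, and taking expected logarithms returns (6).

### B. Uniqueness of the Earlier Decomposition

One might hope to shorten (5) by choosing different textbook inequalities. The linear Shannon-type inequalities in three RVs are generated by the non-negativity of nine *elemental* quantities [8]. These are the three entropies of one RV given the other two, the three pairwise mutual informations, and the three conditional mutual informations. Among them there is no other choice.

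**Lemma 2.** *Identity (6) is the only expression of $\Delta$, valid for all finite-valued triples $(M,X,Y)$, as a combination of the nine elemental quantities with constant non-negative coefficients.*

*Proof:* Let $B$ be a fair bit. In each row below, the listed quantities equal $\ln2$ and the other elemental quantities vanish.

| $(M,X,Y)$ | Non-zero elemental quantities | $\Delta$ |
|---|---|---|
| $(B,0,0)$ | $H(M\mid X,Y)$ | $0$ |
| $(0,0,B)$ | $H(Y\mid M,X)$ | $0$ |
| $(B,B,0)$ | $I(M;X),\ I(M;X\mid Y)$ | $0$ |
| $(0,B,B)$ | $I(X;Y),\ I(X;Y\mid M)$ | $0$ |
| $(B,B,B)$ | $I(M;X),\ I(M;Y),\ I(X;Y)$ | $0$ |
| $(0,B,0)$ | $H(X\mid M,Y)$ | $\ln 2$ |
| $(B,0,B)$ | $I(M;Y),\ I(M;Y\mid X)$ | $\ln 2$ |

The first five rows force seven coefficients to be $0$. The last two rows then force the coefficients of $H(X|M,Y)$ and $I(M;Y|X)$ to be $1$. □

Every proof that adds up elemental inequalities in $M$, $X$ and $Y$ therefore arrives at (6), and relies on the instance of the theorem identified in Lemma 1.

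## IV. Reaching the Bound under Perfect Privacy

The ratio also merges the two equality conditions into one equation.

**Lemma 3.** *In the setting of Theorem 1, equality holds in (2) if and only if*

$$p(Y|M)=p(X|M)\,p(Y|X)\quad\text{almost surely.} \tag{8}$$

*Proof:* Equation (8) says that $R=1$, which gives $\Delta=0$. Conversely, if $\Delta=0$, then $\mathbb E[R]=1$ by (3) and (4). The non-negative RV $R-1-\ln R$ then has mean zero, so $R=1$ almost surely. □

A message is *perfectly private* if it is independent of $Y$. For such messages, (8) quickly gives the following necessary condition. It is known in the language of functional representations, where it says that the channel from $Y$ to $X$ is singular [9, Lemma 2].

**Lemma 4.** *In the setting of Theorem 1, suppose that a perfectly private message attains equality in (2). Then, for each $x$, all non-zero values of $p(x|y)$ are equal.*

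*Proof:* Fix $x$ with $p(x)>0$. Choose $m$ with $p(x|m)>0$, outside the null set where (8), the tightness of (4), or $p(\cdot|m)=p(\cdot)$ for $Y$ fails. Since (4) is tight, its weights total $1$, so no pair of positive weight is missing from the sum. Hence $p(x,y|m)>0$ for every $y$ with $p(y|x)>0$. For these $y$, (8) gives $p(y)=p(x|m)p(y|x)$. Therefore $p(x|y)=p(x)/p(x|m)$, which does not depend on $y$. □

In the example tabulated in [1, Fig. 4], $(X,Y)$ is uniform on $\{(1,1),(2,1),(2,2)\}$. The probability of $X=2$ is $1/2$ given $Y=1$, and $1$ given $Y=2$. Over $T$ independent time slots, the corresponding constant sequences give the values $2^{-T}$ and $1$. By Lemma 4, no perfectly private message meets the bound exactly in this example, for any finite $T$.

## V. Conclusion

We proved the utility-privacy bound of [1], together with its equality conditions, from the mean of a single ratio. The argument needs only the definitions and $\ln t\le t-1$. It replaces the earlier two-stage proof, a basic information inequality followed by a chain-rule reduction to it, with one calculation. It also shows that the messages on the bound are exactly those for which the ratio equals one almost surely.
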